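# On Subgradients of Spectral Functions When Not Every Element Is Diagonalizable

Claude

*Autonomous unpublished manuscript*

Let $\mathbf G$ be a compact group of linear isometries of a Euclidean space, and let $\mathcal D$ be a subspace of "diagonal" elements: it is orthogonal to the orbits which it meets, and conjugate points of $\mathcal D$ are conjugate under its normalizer. We do not require $\mathcal D$ to meet every orbit. Let $F$ be lower semicontinuous, $\mathbf G$-invariant, and equal to $+\infty$ outside $\mathbf G\mathcal D$. We prove an exact formula for the Clarke subgradients of $F$ in terms of those of its restriction to $\mathcal D$ and of one additional linear subspace. It contains the formula of Ciligot-Travain and Traore for a symmetric matrix. We make it explicit for commuting tuples of symmetric or Hermitian matrices, and for orthogonally decomposable symmetric tensors. We also compute the Fréchet subgradients, the subgradients and the horizon subgradients of $F$.

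*Keywords:* Spectral function, Clarke subgradient, joint spectrum, normal matrix, orthogonally decomposable tensor

*Mathematics Subject Classification:* Primary: 49J52, 15A18. Secondary: 15A27, 15A69, 57S15

## 1. Introduction

A function $F$ of the eigenvalues of a real symmetric matrix is determined by its restriction $f$ to the diagonal matrices. Ciligot-Travain and Traore ([3], Theorem 5.8) proved that, if $F$ is lower semicontinuous (lsc) and finite at $Z$, its Clarke subgradients are given by

$$\overline\partial F(Z)=\{O\operatorname{diag}(y)\,{}^tO \mid y\in\overline\partial f(\lambda(Z)),\ O \text{ orthogonal},\ Z=O\operatorname{diag}(\lambda(Z))\,{}^tO\},\tag{1}$$

where $\lambda(Z)$ is the vector of eigenvalues of $Z$.

This formula relies on the fact that every symmetric matrix can be diagonalized. In other spaces the diagonalizable elements form a singular, nonconvex subset. A tuple of symmetric matrices can be diagonalized only if it commutes, a complex matrix can be unitarily diagonalized only if it is normal, and most symmetric tensors have no orthogonal decomposition. Our aim is to extend (1) to such spaces.

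The setting is the following. Let $\mathcal E$ be a Euclidean space, $\mathbf G$ a compact group of linear isometries of $\mathcal E$, and $\mathfrak g$ its Lie algebra.

**Definition 1.1 (Diagonal subspace).** Let $\mathcal D$ be a subspace of $\mathcal E$, and set $\mathbf W=\{g|_{\mathcal D}\mid g\in\mathbf G,\ g\mathcal D=\mathcal D\}$. We call $\mathcal D$ *diagonal* if

- **(D1)** $\langle Ax,y\rangle=0$ for all $A\in\mathfrak g$ and $x,y\in\mathcal D$;
- **(D2)** $\mathbf Gx\cap\mathcal D=\mathbf Wx$ for all $x\in\mathcal D$.

The elements of $\mathbf G\mathcal D$ are called *diagonalizable*.

**Definition 1.2 (Spectral function).** A function $F:\mathcal E\to\overline{\mathbb R}$ is *spectral* if it is $\mathbf G$-invariant and equals $+\infty$ outside $\mathbf G\mathcal D$. We denote by $f$ its restriction to $\mathcal D$.

By (D2), every $\mathbf W$-invariant function on $\mathcal D$ is the restriction of exactly one spectral function. Our main result, Theorem 5.7, states that for every lsc spectral function $F$ which is finite at $z\in\mathcal D$,

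$$\overline\partial F(z)=\mathbf G_z\operatorname{cl}\big(\overline\partial f(z)+\mathcal L\big).\tag{2}$$

Here $\mathbf G_z$ is the stabilizer of $z$, and $\mathcal L$ is a subspace built from the limiting positions of the orbits near $z$. When $\mathbf G\mathcal D=\mathcal E$ one can take $\mathcal L=\{0\}$, which gives (1). In general neither $\mathcal L$ nor the closure can be omitted, and $\overline\partial F(z)$ is not determined by the four usual sets of subgradients of $f$ at $z$.

In Section 6 we compute $\mathcal L$ in two cases. For commuting tuples, it depends on whether each multiple joint eigenvalue splits asymptotically along a single line. For symmetric tensors of order $p\ge3$, it can be chosen independently of $f$, except when $p=4$ and exactly two diagonal entries of $z$ vanish.

We now review the earlier results. For symmetric matrices, Lewis [10] computed the Fréchet, limiting and horizon subgradients, and the Clarke subgradients in the Lipschitz case. A short approach is given in [6]. Formulas of type (1) were obtained for singular values by Lewis and Sendov [11], for Lorentz invariant functions by Sendov [18], and for Euclidean Jordan algebras by Lourenço and Takeda [13]. Bùi, Bùi and Clason [2] work with spectral decomposition systems, an axiomatic setting which needs no group acting on $\mathcal E$. In all these works every element has a spectral decomposition. In our setting this is the case $\mathbf G\mathcal D=\mathcal E$ of polar representations [4], [15].

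For general invariant functions, Josz [8] studies the orthogonality of subgradients to orbits. Bickel [1] studies curves of commuting tuples. The Fréchet and limiting normals of two particular sets of simultaneously diagonalizable pairs were found by Ding, Sun and Ye [5] and by Liu and Pan [12]. Their limits of divided differences are the model for the limits used in Section 4. A collapse of the Clarke tangent cone, like the one which $\mathcal L$ records, is known for matrices of bounded rank [7].

## 2. Preliminaries and notations

Throughout, $\mathcal D$ is a diagonal subspace and $\pi$ is the orthogonal projection on $\mathcal D$. For $x\in\mathcal D$, let $\mathbf G_x$ and $\mathbf W_x$ be the stabilizers of $x$, and let $\mathfrak g_x=\{A\in\mathfrak g\mid Ax=0\}$. The tangent and normal spaces to the orbit are

$$\mathcal T_x=\mathfrak gx,\qquad \mathcal N_x=\mathcal T_x^\perp .$$

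Both are $\mathbf G_x$-invariant, and $\mathcal D\subset\mathcal N_x$ by (D1). Hence, for $x,y\in\mathcal D$, the sum

$$\mathcal F(x,y)=\mathcal T_x\oplus\mathfrak g_xy\oplus\mathcal D\tag{3}$$

is orthogonal. Differentiation along one-parameter subgroups gives, for $V,y\in\mathcal E$:

$$\text{if } l \text{ maximizes } \langle lV,y\rangle \text{ over } \mathbf G_x,\text{ then } lV\perp\mathfrak g_xy.\tag{4}$$

**Lemma 2.1.** *The group $\mathbf W$ is finite, and $\mathbf G_xv\cap\mathcal D=\mathbf W_xv$ for all $x,v\in\mathcal D$.*

**Proof.** By (D1), an element of $\mathfrak g$ which preserves $\mathcal D$ vanishes on $\mathcal D$. So the compact Lie group $\mathbf W$ has dimension zero and is finite.

Let $k\in\mathbf G_x$ with $kv\in\mathcal D$. By (D2), for each real $t$ some $w\in\mathbf W$ satisfies $w(x+tv)=x+tkv$. One $w$ serves for two values of $t$, and then $wx=x$ and $wv=kv$. The other inclusion is clear. □

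We use the notation of [17]. Thus $T_S$ and $\widehat T_S$ are the tangent cone and the Clarke tangent cone of a set $S$. Their polars are the Fréchet normal cone $\widehat N_S$ and the Clarke normal cone $\overline N_S$, and $N_S$ is the limiting normal cone. For closed $S$, the cone $\widehat T_S(a)$ is closed and convex, and ([17], 6.26)

$$V\in\widehat T_S(a)\iff \operatorname{dist}(V,T_S(a_n))\to0\ \text{ for every sequence } a_n\to a \text{ in } S.\tag{5}$$

The convergence is uniform for $V$ in a compact subset of $\widehat T_S(a)$, since distance functions are 1-Lipschitz. To verify (5), it suffices to find a suitable subsequence of each sequence $(a_n)$.

Let $h$ be lsc and finite at $a$. The sets $\widehat\partial h(a)$, $\partial h(a)$, $\overline\partial h(a)$ consist of the $Y$ such that $(Y,-1)$ belongs, respectively, to the cones $\widehat N$, $N$, $\overline N$ of $\operatorname{epi}h$ at $(a,h(a))$. The set $\partial^\infty h(a)$ consists of the $Y$ with $(Y,0)\in N$. Equivalently ([17], 8.9), $\partial h(a)$ and $\partial^\infty h(a)$ are the sets of limits of $t_nY_n$, where $Y_n\in\widehat\partial h(a_n)$ and $a_n\to_h a$, with $t_n=1$ and $t_n\downarrow0$ respectively. Here $a_n\to_ha$ means that $a_n\to a$ and $h(a_n)\to h(a)$.

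Normals and subgradients of objects defined on $\mathcal D$ are taken in $\mathcal D$.

In the sequel, $C$ is a closed $\mathbf W$-invariant subset of $\mathcal D$, and $\mathcal C=\mathbf GC$. The set $\mathcal C$ is closed, and $\mathcal C\cap\mathcal D=C$. Results on such sets apply to lsc spectral functions: if $\mathbf G$ acts trivially on $\mathbb R$, then $\mathcal D\times\mathbb R$ is diagonal in $\mathcal E\times\mathbb R$, and $\operatorname{epi}F=\mathbf G\operatorname{epi}f$.

## 3. Reduction to the normal space

As in [3], Section 3, we first separate the motion along the orbit from the motion in the normal space. The argument is that of the classical slice theorem.

**Lemma 3.1.** *Let $z\in C$ and $X_n\to z$ in $\mathcal C$. Along a subsequence, $X_n=g_nx_n$ with $x_n\to z$ in $C$, $g_n\in\mathbf G$ and $g_n\to g\in\mathbf G_z$.*

**Proof.** Write $X_n=g_nx_n$ with $x_n\in C$. By compactness we may assume that $g_n\to g$ and $x_n\to x$, so that $gx=z$. By (D2), some $h\in\mathbf G$ preserves $\mathcal D$ and maps $x$ to $z$. Replace $(g_n,x_n)$ by $(g_nh^{-1},hx_n)$. □

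Let $\mathfrak q$ be a complement of $\mathfrak g_z$ in $\mathfrak g$. There is $c>0$ such that $\|Az\|\ge c\|A\|$ on $\mathfrak q$, with the operator norm on the right. The map $(A,l)\mapsto e^Al$ from $\mathfrak q\times\mathbf G_z$ to $\mathbf G$ is a local diffeomorphism at each point $(0,l)$.

So if $g_n\to g\in\mathbf G_z$, then $g_n=e^{A_n}l_n$ for large $n$, with $A_n\to0$ in $\mathfrak q$ and $l_n\to g$ in $\mathbf G_z$. If also $x_n\to z$ in $\mathcal D$, then

$$g_nx_n-z=A_nz+l_n(x_n-z)+o(\|A_n\|).\tag{6}$$

The first term on the right lies in $\mathcal T_z$ and the second in $\mathcal N_z$.

**Definition 3.2 (Principal points).** A point $x\in C$ is *principal* if $\mathbf G_{x'}=\mathbf G_x$ for all $x'\in C$ near $x$. We denote by $C^\circ$ the set of these points.

**Lemma 3.3.** *One has $\mathbf G_x\subset\mathbf G_z$ for all $x\in\mathcal D$ near $z$. The set $C^\circ$ is dense in $C$.*

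**Proof.** Suppose that $x_n\to z$ and $g_n\in\mathbf G_{x_n}\setminus\mathbf G_z$. Along a subsequence, $g_n\to g\in\mathbf G_z$. The left side of (6) lies in $\mathcal N_z$, so $A_nz=o(\|A_n\|)$. This forces $A_n=0$ for large $n$, a contradiction.

In a nonempty relatively open subset of $C$, choose $x$ so that $\mathbf G_x$ has the least dimension, and then the least number of components. By the first assertion, $x$ is principal. □

**Proposition 3.4.** *For every $z\in C$,*

$$T_{\mathcal C}(z)=\mathcal T_z+\mathbf G_zT_C(z).\tag{7}$$

*If $z$ is principal, then $T_{\mathcal C}(z)\subset\mathcal T_z\oplus\mathcal D$.*

**Proof.** Let $z+t_nv_n\in C$ with $t_n\downarrow0$ and $v_n\to v$. For $A\in\mathfrak g$ and $k\in\mathbf G_z$, the points

$$e^{t_nA}k(z+t_nv_n)=z+t_n(Az+kv)+o(t_n)$$

belong to $\mathcal C$. This gives one inclusion.

Conversely, let $X_n\in\mathcal C$ with $(X_n-z)/t_n\to V$, and apply Lemma 3.1. Projecting (6) on $\mathcal T_z$ gives $\|A_n\|=O(t_n)$. Projecting it on $\mathcal N_z$ then gives $(x_n-z)/t_n\to g^{-1}V'$, where $V'$ is the component of $V$ in $\mathcal N_z$. So $V'\in\mathbf G_zT_C(z)$.

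If $z$ is principal, $\mathbf G_z$ fixes the points of $C$ near $z$, and hence every vector of $T_C(z)$. □

## 4. Fréchet, limiting and horizon subgradients

We need a standard fact on approximate normals (compare [14], Theorem 1.6).

**Lemma 4.1.** *Let $S$ be closed, $a\in S$ and $\varepsilon\ge0$. If $\langle Y,V\rangle\le\varepsilon\|V\|$ for all $V\in T_S(a)$, then $\operatorname{dist}(Y,N_S(a))\le2\varepsilon$.*

**Proof.** For $s>0$, let $a+sV_s$ be a point of $S$ nearest to $a+sY$. Then $Y-V_s\in\widehat N_S(a+sV_s)$ and $\|V_s\|^2\le2\langle Y,V_s\rangle$. So $V_s$ has a cluster point $V\in T_S(a)$ as $s\downarrow0$. It satisfies $\|V\|\le2\varepsilon$ and $Y-V\in N_S(a)$. □

**Definition 4.2 (Limit triples).** We call $(\mathcal T,\mathbf H,B)$ a *limit triple* of $f$ at $z$ if, for some $x_n\to_fz$ and with $t_n=1$,

$$\mathcal T_{x_n}\to\mathcal T,\qquad\mathbf G_{x_n}\to\mathbf H,\qquad t_n\widehat\partial f(x_n)\to B$$

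in the sense of Painlevé–Kuratowski. With $t_n\downarrow0$ instead, we speak of a *horizon triple*.

**Theorem 4.3.** *Let $F$ be an lsc spectral function, finite at $z\in\mathcal D$. Then*

$$\widehat\partial F(z)=\{Y\in\mathcal N_z\mid\pi(\mathbf G_zY)\subset\widehat\partial f(z)\},\tag{8}$$

$$\partial F(z)=\mathbf G_z\bigcup_{(\mathcal T,\mathbf H,B)}\{Y\in\mathcal T^\perp\mid\pi(\mathbf HY)\subset B\},\tag{9}$$

*where the union is over the limit triples. Taking the union over the horizon triples gives $\partial^\infty F(z)$.*

**Proof.** Formula (8) follows by taking polars in (7), with $C=\operatorname{epi}f$. We treat the other two formulas together.

Let $t_nY_n\to Y$, with $Y_n\in\widehat\partial F(X_n)$ and $X_n\to_Fz$. By Lemma 3.1 with $C=\mathcal D$, we may write $X_n=g_nx_n$, where $x_n\to_fz$ and $g_n\to g\in\mathbf G_z$. Along a further subsequence, the three sequences of sets in Definition 4.2 converge ([17], 4.18). Apply (8) to $g_n^{-1}Y_n\in\widehat\partial F(x_n)$, multiply by $t_n$ and pass to the limit. We obtain $g^{-1}Y\perp\mathcal T$ and $\pi(\mathbf Hg^{-1}Y)\subset B$.

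Conversely, suppose that $Y\perp\mathcal T$ and $\pi(\mathbf HY)\subset B$, for a triple given by $(x_n,t_n)$. Then

$$\varepsilon_n=\operatorname{dist}(Y,\mathcal N_{x_n})+\max_{l\in\mathbf G_{x_n}}\operatorname{dist}\big(\pi(lY),t_n\widehat\partial f(x_n)\big)$$

tends to zero, because every cluster point of a sequence $l_n\in\mathbf G_{x_n}$ belongs to $\mathbf H$.

By (7), a tangent vector to $\operatorname{epi}F$ at $(x_n,f(x_n))$ has the form $(\tau+lv,r)$, where $\tau\in\mathcal T_{x_n}$, $l\in\mathbf G_{x_n}$, and $(v,r)$ is tangent to $\operatorname{epi}f$. Since $\tau\perp lv$,

$$\langle Y,\tau+lv\rangle-t_nr=\langle Y,\tau\rangle+\langle\pi(l^{-1}Y),v\rangle-t_nr\le\varepsilon_n\|\tau+lv\|.$$

By Lemma 4.1, $(Y,-t_n)$ is within $2\varepsilon_n$ of $N_{\operatorname{epi}F}(x_n,f(x_n))$. The limiting normal cone mapping of a closed set has closed graph, so $(Y,-\lim t_n)\in N_{\operatorname{epi}F}(z,f(z))$. The $\mathbf G_z$-invariance of this cone completes the proof. □

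## 5. The Clarke subgradients

The proof of (1) in [3] uses the convexity of $\mathbf G_zB$ for every convex $\mathbf W_z$-invariant set $B\subset\mathcal D$. This property fails here, since $\mathbf G\mathcal D$ itself need not be convex. We shall show that the Clarke tangent cone lies, modulo $\mathcal T_z$, in a subspace on which the convexity arguments remain valid.

Fix $z\in C$.

**Definition 5.1.** Let $\mathcal L_C(z)$ be the smallest $\mathbf G_z$-invariant subspace containing all limits of sequences

$$Y_n\in(\mathcal T_{x_n}\oplus\mathcal D)^\perp,\qquad x_n\to z,\quad x_n\in C^\circ .$$

We set $\mathcal M_C(z)=\mathcal N_z\cap\mathcal L_C(z)^\perp$.

Since $\langle Y_n,Ax_n\rangle=0$ for $A\in\mathfrak g$, one has $\mathcal L_C(z)\subset\mathcal N_z$. A vector $V\in\mathcal N_z$ belongs to $\mathcal M_C(z)$ if and only if

$$\operatorname{dist}(kV,\mathcal T_{x_n}\oplus\mathcal D)\to0\quad\text{for all }k\in\mathbf G_z\text{ and all }x_n\to z\text{ in }C^\circ.\tag{10}$$

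In computations it is convenient to allow larger subspaces.

**Definition 5.2 (Adapted subspace).** A $\mathbf G_z$-invariant subspace $\mathcal M\subset\mathcal N_z$ is *adapted* to $C$ at $z$ if, for every sequence $x_n\to z$ in $C$, there are $y_n\in\mathcal D$ such that $\operatorname{dist}(V,\mathcal F(x_n,y_n))\to0$ for all $V\in\mathcal M$.

As $\mathcal M$ has finite dimension, there are then $\varepsilon_n\to0$ such that

$$\operatorname{dist}(V,\mathcal F(x_n,y_n))\le\varepsilon_n\|V\|\quad\text{for all }V\in\mathcal M.\tag{11}$$

**Lemma 5.3.** *The subspace $\mathcal M_C(z)$ is adapted, and*

$$\mathcal T_z\subset\widehat T_{\mathcal C}(z)\subset\mathcal T_z\oplus\mathcal M_C(z).$$

**Proof.** For $A\in\mathfrak g$ and $X\in\mathcal C$ one has $AX\in T_{\mathcal C}(X)$. So $\mathcal T_z\subset\widehat T_{\mathcal C}(z)$ by (5). By convexity, $\widehat T_{\mathcal C}(z)$ is the sum of $\mathcal T_z$ and of $\widehat T_{\mathcal C}(z)\cap\mathcal N_z$. The latter cone is $\mathbf G_z$-invariant, so its elements satisfy (10), by (5) and the last assertion of Proposition 3.4.

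To prove adaptedness, fix $x\in C$, a complement $\mathfrak q$ of $\mathfrak g_x$, and $c>0$ with $\|Ax\|\ge c\|A\|$ on $\mathfrak q$. For $y\in\mathcal D$, a unit vector of $\mathcal T_y$ can be written

$$Ax+A'y+A(y-x),\qquad A\in\mathfrak q,\quad A'\in\mathfrak g_x .$$

Projection on $\mathcal T_x$ gives $\|A\|(c-\|y-x\|)\le1$. So the last term tends to zero as $y\to x$, uniformly over the unit vectors.

Now let $x_n\to z$ in $C$. By the above and Lemma 3.3, we can choose $y_n\in C^\circ$ within $1/n$ of $x_n$, such that every unit vector of $\mathcal T_{y_n}$ is within $1/n$ of $\mathcal F(x_n,y_n)$. For $V\in\mathcal M_C(z)$, (10) gives

$$\operatorname{dist}(V,\mathcal F(x_n,y_n))\le\operatorname{dist}(V,\mathcal T_{y_n}\oplus\mathcal D)+\|V\|/n\to0.\qquad\square$$

The next lemma replaces the majorization inequalities of [3]. Its proof follows the usual argument for polar representations [4], and its last assertion is the easy half of Kostant's convexity theorem [9].

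**Lemma 5.4.** *Let $x\in\mathcal D$, let $\mathcal P$ be a $\mathbf G_x$-invariant subspace of $\mathcal E$, and set $\mathcal P_0=\mathcal P\cap\mathcal D$. Suppose that $\mathcal P\cap(\mathfrak g_xy)^\perp\subset\mathcal D$ for some $y\in\mathcal E$. Then*

$$\mathcal P=\mathbf G_x\mathcal P_0,\qquad\pi\mathcal P=\mathcal P_0,\qquad\pi(\mathbf G_xv)\subset\operatorname{co}(\mathbf W_xv)\ \text{ for all }v\in\mathcal P_0.\tag{12}$$

**Proof.** The orthogonal projection on $\mathcal P$ commutes with $\mathfrak g_x$, so we may assume that $y\in\mathcal P$. Since $y\perp\mathfrak g_xy$, the hypothesis gives $y\in\mathcal P_0$. Hence $\mathfrak g_xy\perp\mathcal D$ and $\mathcal P=\mathfrak g_xy\oplus\mathcal P_0$. This proves the second assertion.

For $c\in\mathcal P_0$ one has $\mathfrak g_xc\subset\mathcal P\cap\mathcal D^\perp$. Equality is a maximal rank condition and holds at $c=y$, so it holds on a dense subset of $\mathcal P_0$. For $c$ in this subset and $V\in\mathcal P$, (4) shows that $\langle\cdot,c\rangle$ attains its maximum over $\mathbf G_xV$ at a point of $\mathcal P_0$. This proves the first assertion.

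If $V=v\in\mathcal P_0$, that point lies in $\mathbf W_xv$ by Lemma 2.1. By density,

$$\langle\pi(kv),c\rangle\le\max_{w\in\mathbf W_x}\langle wv,c\rangle\quad\text{for all }k\in\mathbf G_x,\ c\in\mathcal P_0 .$$

The third assertion follows by separation in $\mathcal P_0$. □

**Proposition 5.5.** *Let $\mathcal M$ be adapted to $C$ at $z$. Then (12) holds for $x=z$ and $\mathcal P=\mathcal M$, and*

$$\widehat T_{\mathcal C}(z)\cap\mathcal M=\mathbf G_z\big(\widehat T_C(z)\cap\mathcal M\big).\tag{13}$$

**Proof.** *Step 1: proof of (12).* Apply Definition 5.2 to the constant sequence $x_n=z$. Along a subsequence, the spaces $\mathfrak g_zy_n$ have constant dimension and converge to a subspace $\mathcal S\perp\mathcal D$. Since $\mathcal M\perp\mathcal T_z$, we get $\mathcal M\subset\mathcal S\oplus\mathcal D$.

For large $n$, no nonzero vector of $\mathcal S$ is orthogonal to $\mathfrak g_zy_n$. Therefore $\mathcal M\cap(\mathfrak g_zy_n)^\perp\subset\mathcal D$, and Lemma 5.4 applies.

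*Step 2: the inclusion $\supset$.* By invariance, it suffices to show that each $v\in\widehat T_C(z)\cap\mathcal M$ belongs to $\widehat T_{\mathcal C}(z)$. Let $X_n\to z$ in $\mathcal C$, write $X_n=g_nx_n$ as in Lemma 3.1, and take $y_n,\varepsilon_n$ as in (11). By (4), there is $l_n\in\mathbf G_{x_n}$ such that

$$V_n=l_ng^{-1}v\ \perp\ \mathfrak g_{x_n}y_n .$$

For large $n$, Lemma 3.3 gives $V_n\in\mathbf G_zv\subset\mathcal M$. By (3) and (11),

$$\operatorname{dist}(V_n-\pi V_n,\mathcal T_{x_n})\le\varepsilon_n\|v\|.$$

By Step 1, $\pi V_n$ lies in $\operatorname{co}(\mathbf W_zv)$, which is a compact subset of $\widehat T_C(z)$. So $\operatorname{dist}(\pi V_n,T_C(x_n))\to0$. With (7), this gives $\operatorname{dist}(V_n,T_{\mathcal C}(x_n))\to0$.

The isometry $g_nl_n^{-1}$ maps $T_{\mathcal C}(x_n)$ onto $T_{\mathcal C}(X_n)$. It maps $V_n$ to $g_ng^{-1}v$, which tends to $v$. We conclude by (5).

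*Step 3: the inclusion $\subset$.* By Step 1 and invariance, it suffices to show that each $v\in\widehat T_{\mathcal C}(z)\cap\mathcal M\cap\mathcal D$ belongs to $\widehat T_C(z)$. Let $x_n\to z$ in $C$, and take $y_n,\varepsilon_n$ as in (11).

For large $n$, the space $\mathcal P_n=\mathcal M\cap\mathcal N_{x_n}$ is $\mathbf G_{x_n}$-invariant, and $\mathcal P_n\cap\mathcal D=\mathcal M\cap\mathcal D$. Let $U\in\mathcal P_n$ be orthogonal to $\mathfrak g_{x_n}y_n$. Then $U-\pi U$ is orthogonal to $\mathcal F(x_n,y_n)$, and it belongs to $\mathcal M$ by Step 1. By (11), it vanishes as soon as $\varepsilon_n<1$. So Lemma 5.4 applies to $x_n$ and $\mathcal P_n$.

By (5) and (7), there are $\tau_n\in\mathcal T_{x_n}$, $k_n\in\mathbf G_{x_n}$ and $v_n\in T_C(x_n)$ with $\tau_n+k_nv_n\to v$. Since $\tau_n\perp k_nv_n-v$, we have $k_nv_n\to v$. Along a subsequence, $k_n\to k\in\mathbf G_z$ and $v_n\to v'=k^{-1}v\in\mathcal M\cap\mathcal D$. By (12) at $x_n$, there are $w_n\in\mathbf W_{x_n}$ with

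$$\langle w_nv',v\rangle\ge\langle k_nv',v\rangle\to\|v\|^2 .$$

As $\|v'\|=\|v\|$, this forces $w_nv'\to v$. Hence the vectors $w_nv_n\in T_C(x_n)$ tend to $v$, and (5) gives $v\in\widehat T_C(z)$. □

**Theorem 5.6.** *Let $C\subset\mathcal D$ be closed and $\mathbf W$-invariant, and let $z\in C$. Let $\mathcal M$ be $\mathcal M_C(z)$, or any adapted subspace containing it, and set $\mathcal L=\mathcal N_z\cap\mathcal M^\perp$. Then*

$$\widehat T_{\mathcal C}(z)=\mathcal T_z+\mathbf G_z\big(\widehat T_C(z)\cap\mathcal M\big),\qquad\overline N_{\mathcal C}(z)=\mathbf G_z\operatorname{cl}\big(\overline N_C(z)+\mathcal L\big).\tag{14}$$

**Proof.** The first formula follows from Lemma 5.3 and (13).

Set $\mathcal M_0=\mathcal M\cap\mathcal D$ and $Q=\widehat T_C(z)\cap\mathcal M_0$. Taking polars and using $\mathcal M=\mathbf G_z\mathcal M_0$, we obtain

$$\overline N_{\mathcal C}(z)=\mathcal L+\mathbf G_zB,\qquad B=\{y\in\mathcal M_0\mid\langle y,V\rangle\le0\ \text{ for all }V\in\mathbf G_zQ\}.$$

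The cone $Q$ is convex and $\mathbf W_z$-invariant, so $\pi(\mathbf G_zQ)=Q$ by (12). Thus $B$ is the polar of $Q$ in $\mathcal M_0$.

Let $P$ be the orthogonal projection on $\mathcal M$. It commutes with $\pi$ because $\pi\mathcal M\subset\mathcal M$, so $P\mathcal D=\mathcal M_0$. The polar in $\mathcal M_0$ of the convex cone $P\overline N_C(z)$ is $Q$. By the bipolar theorem, $B=\operatorname{cl}P\overline N_C(z)$.

Finally $\mathcal D\subset\mathcal M\oplus\mathcal L$, so $B+\mathcal L=\operatorname{cl}(\overline N_C(z)+\mathcal L)$. Since $\mathcal L$ is $\mathbf G_z$-invariant, the second formula follows. □

For $C=\operatorname{epi}f$, the subspaces of Definition 5.1 at $(z,f(z))$ have the form $\mathcal L_f(z)\times\{0\}$ and $\mathcal M_f(z)\times\mathbb R$. We say that $\mathcal M$ is *adapted to $f$* at $z$ if $\mathcal M\times\mathbb R$ is adapted to $\operatorname{epi}f$ at $(z,f(z))$. As $f$ is lsc, this amounts to using the sequences $x_n\to_fz$ in Definition 5.2.

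**Theorem 5.7.** *Let $\mathcal D$ be a diagonal subspace and $F$ an lsc spectral function, finite at $Z$. Choose $z\in\mathbf GZ\cap\mathcal D$ and set $\operatorname{Trans}_Z=\{g\in\mathbf G\mid gz=Z\}$. Then*

$$\overline\partial F(Z)=\operatorname{Trans}_Z\,\operatorname{cl}\big(\overline\partial f(z)+\mathcal L\big)\tag{15}$$

*with $\mathcal L=\mathcal L_f(z)$. The formula also holds with $\mathcal L=\mathcal N_z\cap\mathcal M^\perp$, for any $\mathcal M\supset\mathcal M_f(z)$ adapted to $f$ at $z$. If $\mathbf G\mathcal D=\mathcal E$, it holds with $\mathcal L=\{0\}$.*

**Proof.** By invariance we may assume that $Z=z$. Apply (14) to $C=\operatorname{epi}f$ and keep the vectors with last coordinate $-1$. This operation commutes with taking the closure of a cone, since $(Y_n,-t_n)\to(Y,-1)$ implies $(Y_n/t_n,-1)\to(Y,-1)$. We obtain (15).

Suppose that $\mathbf G\mathcal D=\mathcal E$, and let $x\in\mathcal D$. Formula (7) with $C=\mathcal D$ gives $\mathcal N_x=\mathbf G_x\mathcal D$. By Sard's theorem, the map $(k,y)\mapsto ky$ from $\mathbf G_x\times\mathcal D$ onto $\mathcal N_x$ is a submersion at some point. So $\mathcal F(x,y)=\mathcal E$ for some $y\in\mathcal D$. Hence $\mathcal M=\mathcal N_z$ is adapted. □

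**Example 5.8 (The closure is needed).** Let $\mathcal E=\mathbb R^4$, with coordinates $(a,a',b,c)$. Let $\mathbf G$ be generated by the exchange of $a$ and $a'$, and let $\mathcal D=\{a'=0\}$. Take for $f$ the support function of

$$B=\{(a,0,b,c)\mid a,b\ge0,\ ab\ge c^2\}.$$

Then $\overline\partial f(0)=B$, and $\mathcal L_f(0)$ is the $(a,a')$-plane. Their sum is $\{b>0\}\cup\{b=c=0\}$, which is $\mathbf G$-invariant and not closed.

## 6. Commuting matrices and decomposable tensors

### 6.1. Functions of the joint spectrum

Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathcal E$ be the space of $d$-tuples of self-adjoint $m\times m$ matrices over $\mathbb K$, with the trace scalar product. The orthogonal or unitary group acts by simultaneous conjugation. We regard a tuple as one matrix with entries $X_{ij}\in\mathbb K^d$.

Let $\mathcal D$ be the space of diagonal tuples $x=(x_1,\dots,x_m)$, with $x_i\in\mathbb R^d$. Then $\mathbf G\mathcal D$ is the set of commuting tuples, and

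$$\mathcal T_x=\{X\in\mathcal E\mid X_{ij}\in\mathbb K(x_i-x_j)\text{ for all }i,j\}.\tag{16}$$

This gives (D1). Property (D2) holds because the joint eigenvalues $x_i$ are unique up to order. The case $\mathbb K=\mathbb C$, $d=2$ is that of normal matrices.

Fix $z\in\mathcal D$ with $f(z)$ finite. A *cluster* is a maximal set $I$ of indices on which $z_i$ is constant. The group $\mathbf G_z$ consists of the conjugations which are block diagonal with respect to the clusters.

Let $\Sigma_I$ be the set of all limits of the vectors $(x_i-x_j)/\|x_i-x_j\|$ along sequences $x\to_fz$, where $i,j\in I$ and $x_i\ne x_j$. If some line through the origin of $\mathbb R^d$ contains $\Sigma_I$, let $\ell_I$ be such a line. Otherwise set $\ell_I=\{0\}$.

**Theorem 6.1.** *Let $F$ be an lsc spectral function of $d$-tuples, finite at $Z$, and let $z$ be a diagonal form of $Z$. Then*

$$\overline\partial F(Z)=\operatorname{Trans}_Z\big(\overline\partial f(z)+\mathcal L\big),$$

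*where $\mathcal L$ is the space of all $Y\in\mathcal E$ such that:*

1. *$Y_{ij}\perp z_i-z_j$ for all $i,j$;*
2. *for every cluster $I$, one has $\sum_{i\in I}Y_{ii}=0$, and $Y_{ij}\perp\ell_I$ for all $i,j\in I$.*

For $d=1$ one has $\ell_I=\mathbb R$ and $\mathcal L=\{0\}$, which gives (1).

**Proof.** Let $\mathcal M$ be the space of block diagonal tuples whose $I$-block has the form $\mathrm{Id}\otimes a+S\otimes u$, with $a\in\mathbb R^d$, $u\in\ell_I$, and $S$ self-adjoint of trace zero. It is $\mathbf G_z$-invariant, and $\mathcal L=\mathcal N_z\cap\mathcal M^\perp$.

*The space $\mathcal M$ is adapted.* Choose $y\in\mathcal D$ such that, whenever $\ell_I\neq\{0\}$, the $y_i$ with $i\in I$ are distinct points of $\ell_I$. Let $i\ne j$ belong to such a cluster. In $\mathcal F(x,y)$, the $(i,j)$ entry ranges freely over $\mathbb K(x_i-x_j)$ if $x_i\ne x_j$, and over $\mathbb K\ell_I$ otherwise. These lines tend to $\mathbb K\ell_I$ as $x\to_fz$, which proves the claim.

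*The space $\mathcal M$ contains $\mathcal M_f(z)$.* Let $V=(V^1,\dots,V^d)\in\mathcal M_f(z)$. By Lemma 5.3 and Proposition 5.5, $V\in\mathbf G_z\mathcal D$, so $V$ is block diagonal.

Let $u\in\Sigma_I$ be obtained from the pair $(i,j)$. By density, it is also obtained along principal points of $\operatorname{epi}f$. Then (10) and (16) give $(kV)_{ij}\in\mathbb Ku$ for all $k\in\mathbf G_z$. So, for $\eta\in\mathbb R^d$ orthogonal to $u$, the $I$-block of $\sum_s\eta_sV^s$ has a zero $(i,j)$ entry in every orthonormal basis. This block is therefore scalar.

It follows that the traceless part of the $I$-block of $V$ has the form $S\otimes u$. If $\Sigma_I$ contains two independent vectors, this part vanishes. If $\Sigma_I$ is empty, (10) gives $(kV)_{ij}=0$ for all $k\in\mathbf G_z$ and all $i\neq j$ in $I$, and it vanishes again. Thus $V\in\mathcal M$, and (15) applies.

*The closure can be omitted.* Let $P$ be the orthogonal projection on $\mathcal M$, and let $(v,r)$ be a Clarke tangent vector to $\operatorname{epi}f$ at $(z,f(z))$. For $i,j\in I$, the vector $v_i-v_j$ is zero or has its direction in $\Sigma_I$. So $P$ fixes the blocks of $v$ with $\ell_I\ne\{0\}$. On each other block, it averages $v$ over the permutations of $I$.

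By convexity and invariance, $(Pv,r)$ is again a Clarke tangent vector. By polarity, $P$ maps $\overline\partial f(z)$ into itself. Hence $\overline\partial f(z)+\mathcal L=(\overline\partial f(z)\cap\mathcal M)+\mathcal L$, which is closed. □

**Example 6.2 (The subgradients of $f$ at $z$ do not suffice).** Take $\mathbb K=\mathbb R$ and $m=d=2$, and write $x_1-x_2=(a,b)$. Let $f_1$ and $f_2$ be the indicator functions of

$$\{b=0\}\qquad\text{and}\qquad\{|b|\le\|x_1+x_2\|^2\}.$$

For both functions, the four sets $\widehat\partial,\partial,\partial^\infty,\overline\partial$ at $0$ equal the line normal to the hyperplane $\{b=0\}$. However, $\ell_I=\mathbb R\times\{0\}$ for $f_1$, while $\ell_I=\{0\}$ for $f_2$. Let $\mathbf S_0$ be the space of traceless symmetric $2\times2$ matrices. Theorem 6.1 gives

$$\overline\partial F_1(0)=\{0\}\times\mathbf S_0,\qquad\overline\partial F_2(0)=\mathbf S_0\times\mathbf S_0 .$$

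By (8), $\widehat\partial F_2(0)=\{0\}\times\mathbf S_0$. Thus $f_2$ is Clarke regular at $0$ and $F_2$ is not, which cannot happen for a single matrix [10].

### 6.2. Functions of orthogonally decomposable tensors

Let $p\ge3$, and let $\mathcal E$ be the space of real symmetric tensors of order $p$ on $\mathbb R^m$, with the Frobenius scalar product and the action of the orthogonal group. We identify tensors with forms of degree $p$ in $t_1,\dots,t_m$. Distinct monomials are orthogonal.

Let $\mathcal D$ be the space of forms $x=\sum_i x_it_i^p$. Then $\mathbf G\mathcal D$ is the set of orthogonally decomposable tensors [16], and

$$\mathcal T_x=\operatorname{span}\{x_it_i^{p-1}t_j-x_jt_it_j^{p-1}\mid i<j\}.\tag{17}$$

This gives (D1). At a generic point, the Hessian of $x$ has simple nonzero eigenvalues, whose eigenlines are the coordinate axes with $x_i\ne0$. This standard observation shows that the nonzero terms of an orthogonal decomposition are unique, which gives (D2).

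Fix $z\in\mathcal D$, and set

$$J=\{i\mid z_i=0\},\qquad\mathcal D'=\{x\in\mathcal D\mid x_i=0\text{ for all }i\in J\}.$$

By the same uniqueness, $\mathbf G_z$ acts by signed permutations on the variables outside $J$. It contains all orthogonal changes of the variables in $J$.

**Theorem 6.3.** *Let $F$ be an lsc spectral function of symmetric tensors of order $p\ge3$, finite at $Z$, and let $z$ be a diagonal form of $Z$. Then (15) holds with $\mathcal L=\mathcal N_z\cap\mathcal M^\perp$, where:*

1. *$\mathcal M=\mathcal D$ if $|J|\le1$;*
2. *$\mathcal M=\mathcal D'\oplus\operatorname{span}\{t_i^4-t_j^4,\ t_i^3t_j+t_it_j^3\}$ if $p=4$, $J=\{i,j\}$ with $i\neq j$, and $x_i+x_j=o(|x_i|+|x_j|)$ as $x\to_fz$;*
3. *$\mathcal M=\mathcal D'$ in all other cases.*

**Proof.** In cases 1 and 3, $\mathcal M$ is a $\mathbf G_z$-invariant subspace of $\mathcal D$, so it is adapted.

In case 2, let $\mathcal U$ denote the span in the statement. It consists of the products of $t_i^2+t_j^2$ with the harmonic quadratic forms in $t_i,t_j$. So it is $\mathbf G_z$-invariant, and it lies in $\mathcal N_z$ by (17). Take $y=t_i^4-t_j^4$. If $x_i=x_j=0$, the form $t_i^3t_j+t_it_j^3$ belongs to $\mathfrak g_xy$. Otherwise, by (17), its distance to $\mathcal T_x$ tends to zero as $x\to_fz$. So $\mathcal M$ is adapted.

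It remains to prove that $\mathcal M_f(z)\subset\mathcal M$. By Lemma 5.3 and Proposition 5.5, $\mathcal M_f(z)\subset\mathbf G_z\mathcal D$, which settles case 1.

Suppose that $|J|\ge2$. Let $\mathcal R$ be the space obtained from $\mathcal M_f(z)$ by setting the variables outside $J$ equal to zero. Then $\mathcal M_f(z)\subset\mathcal D'\oplus\mathcal R$. The space $\mathcal R$ is invariant under orthogonal changes of the variables in $J$, and all its elements are decomposable in these variables. If $\mathcal R=\{0\}$, we are done.

Otherwise, let $v$ be any nonzero diagonal element of $\mathcal R$, and take $i\ne j$ in $J$ with $v_i\ne0$. Differentiation along rotations shows that $\mathcal R$ contains

$$w=v_it_i^{p-1}t_j-v_jt_it_j^{p-1}.$$

The Hessians of a decomposable form at different points commute. For the binary form $w$, this means that all the values of

$$(\partial_i^2w-\partial_j^2w,\ \partial_i\partial_jw)=(p-1)\Big((p-2)\big(v_it_i^{p-3}t_j+v_jt_it_j^{p-3}\big),\ v_it_i^{p-2}-v_jt_j^{p-2}\Big)$$

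lie on one line through the origin.

If $p=3$, the values at $(1,0)$ and $(0,1)$ are $2(v_j,v_i)$ and $2(v_i,-v_j)$, which are independent. So $p\ge4$. The value at $(1,0)$ is then $(0,(p-1)v_i)$, and the first component must vanish identically. This forces $p=4$ and $v_j=-v_i$.

Since this holds for every such pair and every such $v$, we have $J=\{i,j\}$ and $\mathcal R=\mathcal U$.

In particular, some element of $\mathcal M_f(z)$ has coefficients $(1,1)$ on the monomials $t_i^3t_j$ and $t_it_j^3$. For elements of $\mathcal T_x\oplus\mathcal D$, these coefficients form a multiple of $(x_i,-x_j)$. By (10), $x_i+x_j=o(|x_i|+|x_j|)$ along principal points of $\operatorname{epi}f$. By density, the same holds as $x\to_fz$. So we are in case 2, and $\mathcal M_f(z)\subset\mathcal D'\oplus\mathcal U=\mathcal M$. □

## References

[1] K. Bickel: Differentiating matrix functions, Oper. Matrices 7 (2013) 71–90.

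[2] H. T. Bùi, M. N. Bùi, C. Clason: Variational analysis in spectral decomposition systems, arXiv:2510.11433 (2025).

[3] M. Ciligot-Travain, S. Traore: On subgradients of spectral functions, J. Convex Anal. 9 (2002) 401–414.

[4] J. Dadok: Polar coordinates induced by actions of compact Lie groups, Trans. Amer. Math. Soc. 288 (1985) 125–137.

[5] C. Ding, D. Sun, J. J. Ye: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints, Math. Program. 147 (2014) 539–579.

[6] D. Drusvyatskiy, C. Paquette: Variational analysis of spectral functions simplified, J. Convex Anal. 25 (2018) 119–134.

[7] S. Hosseini, D. R. Luke, A. Uschmajew: Tangent and normal cones for low-rank matrices, in: Nonsmooth Optimization and Its Applications, Birkhäuser (2019) 45–53.

[8] C. Josz: Subdifferentiation with symmetry, arXiv:2509.11422 (2025).

[9] B. Kostant: On convexity, the Weyl group and the Iwasawa decomposition, Ann. Sci. École Norm. Sup. 6 (1973) 413–455.

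[10] A. S. Lewis: Nonsmooth analysis of eigenvalues, Math. Program. 84 (1999) 1–24.

[11] A. S. Lewis, H. S. Sendov: Nonsmooth analysis of singular values, Parts I and II, Set-Valued Anal. 13 (2005) 213–241, 243–264.

[12] Y. Liu, S. Pan: Regular and limiting normal cones for the subdifferential mapping graph of nuclear norm, arXiv:1607.04826 (2016).

[13] B. F. Lourenço, A. Takeda: Generalized subdifferentials of spectral functions over Euclidean Jordan algebras, SIAM J. Optim. 30 (2020) 3387–3414.

[14] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, Springer, Berlin (2006).

[15] R. S. Palais, C.-L. Terng: A general theory of canonical forms, Trans. Amer. Math. Soc. 300 (1987) 771–789.

[16] E. Robeva: Orthogonal decomposition of symmetric tensors, SIAM J. Matrix Anal. Appl. 37 (2016) 86–102.

[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

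[18] H. S. Sendov: Nonsmooth analysis of Lorentz invariant functions, SIAM J. Optim. 18 (2007) 1106–1127.
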